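# The Average-Case Convergence Time of Dynamic Routing between Capsules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic routing assigns the $M$ capsules of one layer to the capsules of the next. Ye, Li and Shen showed that it is a nonlinear gradient method for a concave objective function, and experiments suggest that it polarizes and converges within a few iterations. We determine how many iterations it needs when each vote is Gaussian noise plus, for the correct parent, a pose vector. The answer is a dichotomy. For votes of fixed scale, if every output capsule has an object in the scene, an $\varepsilon$-stationary point is reached after $\Theta(\sqrt M)$ iterations, with an explicit constant. If even one object is absent, the number of iterations is $\exp(\Theta(\sqrt M))$, outside an event whose limiting probability we compute and which vanishes with $\varepsilon$. After any polynomial number of iterations, the outputs and the coupling coefficients are still far from their eventual values. The cause is that absent capsules acquire spurious poses, which follow the gradient flow of a Gaussian random field in the time variable $(\log r)/\sqrt M$, where $r$ counts iterations. For planar capsules with one absent object we obtain the exact limit law of the settling time. We also prove that the link strengths polarize quickly and that present capsules remain the longest at every iteration, as observed in experiments.

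## I. Introduction

A capsule network represents an entity by a vector. The direction of the vector encodes a pose, and its length encodes confidence that the entity is present. Each lower capsule sends a vote to each higher capsule, and the dynamic routing algorithm of Sabour, Frosst and Hinton [1] repeatedly strengthens the links whose votes agree with the current outputs. In a classification layer most of the higher capsules stand for objects that are not in the image.

Most of what is known about the number of iterations is experimental. The authors of [1] report negligible change after five iterations and recommend three. Paik, Kwak and Kim [2] found that further iterations rarely change the predicted class, and instead push the link strengths to $0$ and $1$. They called this the polarization problem. Wang and Liu [3] interpreted part of the algorithm as an optimization step. Ye, Li and Shen [4] then showed that the whole algorithm is a nonlinear gradient method, namely entropic mirror descent, for an explicit concave function $\Psi$ which decreases at every step. Their analysis gives no iteration count. General results on the convergence of such iterates, for example [5], do not address typical running time either.

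For related dynamics there are worst-case lower bounds. Fictitious play [6] and multiplicative weights [7] can take exponentially many steps in potential games, because accumulated scores take a long time to overturn. These examples use carefully designed payoffs, and one might expect noise to destroy them. This is what happens for $k$-means, the closest classical relative of routing, which is exponential in the worst case [8] and polynomial after a Gaussian perturbation [9].

In this paper we show that dynamic routing is slow on the Gaussian instances themselves, even when the number and dimension of the output capsules are fixed. The main result is Theorem 3.3. The time to approximate stationarity is polynomial in $M$ when all objects are present, and is $\exp(\Theta(\sqrt M))$ when at least one is absent. To our knowledge, this is the first superpolynomial average-case lower bound for entropic mirror descent on a natural random objective. It comes with a matching upper bound and a description of the slow motion.

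The mechanism is as follows. The expected objective does not depend on the direction of an absent capsule, so the only force on that direction is sampling noise of relative size $M^{-1/2}$. The logits are sums of all past outputs, so iteration $r$ moves the direction by only $1/r$ times this force. A rotation through a fixed angle therefore requires $\log r$ to be of order $\sqrt M$. We prove that such a rotation takes place and is never undone.

Several ideas are borrowed. That running averages follow a differential equation in logarithmic time is standard in the theory of learning in games [10], [11]. The use of empirical processes for clustering goes back to Pollard [12]. Slow motion along a manifold of equilibria is also a classical theme; see [13]. Balanov and Bendory [14] recently studied the population dynamics of spherical $k$-means on noise. The motion studied here does not occur in the population dynamics.

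Section II introduces the random model and the probabilistic tools. Section III rewrites the algorithm in averaged form and proves the theorems. Section IV works out examples, and Section V concludes.

## II. Random Votes and Their Empirical Process

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. For nonnegative quantities, $A\gtrsim B$ means $B=O(A)$.

### A. The Vote Model

**Definition 2.1.** Fix integers $N,d\ge2$, vectors $\mu_1,\dots,\mu_N\in\mathbb R^d$, and a random label $z\in\{0,1,\dots,N\}$, where $0$ means background. Let $\xi_1,\dots,\xi_N$ be independent standard Gaussian vectors in $\mathbb R^d$, independent of $z$, and put
$$x=(x_1,\dots,x_N),\qquad x_j=\mathbf 1\{z=j\}\,\mu_j+\xi_j .$$
For independent copies $x^{(1)},\dots,x^{(M)}$ of $x$, the votes are
$$\hat u_{j|i}=\sigma x^{(i)}_j,\qquad \sigma=\sigma_0M^{-\alpha},\qquad \sigma_0>0,\quad 0\le\alpha<3/4 .$$
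Capsule $j$ is *present* if $\mu_j\neq0$ and $\Pr(z=j)>0$. We then write $e_j=\mu_j/|\mu_j|$. Otherwise it is *absent*, and we set $\mu_j=0$, which does not change the law of $x$.

Throughout, $M\to\infty$ with $N,d,\sigma_0,\alpha$ and the law of $(z,x)$ fixed. The range of $\alpha$ includes votes of fixed size and the usual scaling $M^{-1/2}$. It also includes scalings with $\alpha>1/2$, for which absent capsules start with length close to zero.

**Definition 2.2.** Let $\Theta$ be the set of $\theta=(\theta_1,\dots,\theta_N)$ with $|\theta_j|=1$ for all $j$ and $\theta_j=e_j$ for present $j$. It is a product of spheres, of dimension
$$k=(d-1)\cdot\#\{\text{absent capsules}\}.$$
For $\theta\in\Theta$, let $\Pi_j$ be the orthogonal projection onto $\theta_j^\perp$, and put
$$Y_j=x_j\cdot\theta_j=\mathbf 1\{z=j\}|\mu_j|+n_j,\qquad n_j=\xi_j\cdot\theta_j .$$
The law of $(z,Y)$ does not depend on $\theta$. With $J=\arg\max_jY_j$, define
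$$\rho_j=\Pr(J=j),\quad \kappa_j=E[n_j\mathbf 1\{J=j\}],\quad \nu_j=|\mu_j|\Pr(J=z=j),$$
and set $\bar\kappa=\sum_j\kappa_j$ and $F_*=E\max_jY_j=\sum_j(\kappa_j+\nu_j)$.

We have $\kappa_j>0$, because the event $J=j$ says that $n_j$ exceeds an independent threshold. Also $\nu_j>0$ for present $j$. All absent capsules have the same $\rho_j$ and $\kappa_j$, which we denote by $\rho$ and $\kappa$.

For $w,v\in(\mathbb R^d)^N$ define
$$c_j(x,w)=\frac{e^{x_j\cdot w_j}}{\sum_le^{x_l\cdot w_l}},\qquad h_{w,v}(x)=\max_jx_j\cdot v_j-\sum_jc_j(x,w)\,x_j\cdot v_j .$$
Let $I_j(x,\theta)$ be the indicator that $x_j\cdot\theta_j>x_l\cdot\theta_l$ for all $l\ne j$.

### B. Population Averages

**Lemma 2.1.** Write $c_j=c_j(x,w)$, $p_j(w)=E[c_j\mathbf 1\{z=j\}]$ and $q_j(w)=E[c_j(1-c_j)]$.

1. $E[c_jx_j]=p_j\mu_j+q_jw_j$, and $q_j|w_j|\le1$.
2. If $w_j\cdot\mu_j\ge0$, then $p_j\ge2^{-N}\Pr(z=j)/N$.
3. $q_j$ is bounded away from zero on bounded sets. If $|a_l|\le1$ for all $l$ and $|a_j|\ge1/2$, then $q_j(\beta a)\gtrsim1/(1+\beta)$ for $\beta\ge0$.
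4. Suppose that $\theta\in\Theta$, $|a-\theta|\to0$ and $\beta\to\infty$. Then $\|c_j(x,\beta a)x_j-I_j(x,\theta)x_j\|_2\to0$, $p_j(\beta a)|\mu_j|\to\nu_j$ and $\beta q_j(\beta a)\to\kappa_j$.

**Proof.** 1) Gaussian integration by parts gives $E[c_j\xi_j]=q_jw_j$. For the bound, take the component along $w_j$.

2) Given $z=j$, with probability at least $2^{-N}$ we have $x_j\cdot w_j\ge0$ and $x_l\cdot w_l\le0$ for all $l\neq j$. On this event $c_j\ge1/N$.

3) The first claim holds because $q_j$ is continuous and positive, so assume $\beta\ge1$. Put $W=\beta^{-1}\log\sum_{l\ne j}e^{\beta x_l\cdot a_l}$. With probability at least $1/2$, $|W|$ is bounded by a constant. Given $z$ and $(x_l)_{l\neq j}$, the variable $x_j\cdot a_j$ is Gaussian with bounded mean and standard deviation in $[1/2,1]$. Hence $|x_j\cdot a_j-W|\le1/\beta$ with probability $\gtrsim1/\beta$. On this event $c_j(1-c_j)\ge e/(1+e)^2$.

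4) The gap between the two largest $Y_j$ is almost surely positive, and its law does not depend on $\theta$. So $c_j(x,\beta a)-I_j(x,\theta)\to0$ in probability, and hence in every $L^p$ with $p<\infty$. The three claims follow from Hölder's inequality and the identity $E[c_j\xi_j]=\beta q_ja_j$. ∎

**Lemma 2.2.** Suppose that $\theta\in\Theta$ and $|a-\theta|+|v-\theta|\to0$. Let $\beta>0$ and $\omega\to0$ satisfy
$$|v-a|+1/\beta=O(\omega),\qquad (v_j-a_j)\cdot\theta_j=o(\omega)\quad\text{for all }j .$$
Then $h=h_{\beta a,v}$ satisfies $0\le h\le O(\omega)(1+|x|)$, $\|h\|_2=o(\omega)$, and
$$Eh=\frac12\sum_j\kappa_j|\Pi_j(v_j-a_j)|^2+\frac{\pi^2\bar\kappa}{12\beta^2}+o(\omega^2).$$

**Proof.** Let $\gamma_1,\dots,\gamma_N$ be independent standard Gumbel variables, shifted to have mean zero. Their variance is $\pi^2/6$. By the Gumbel representation of the softmax (see [15]), $c_j(x,\beta a)$ is the probability over $\gamma$ that $j$ equals
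$$J_\gamma=\arg\max_l\,(x_l\cdot a_l+\gamma_l/\beta).$$
Thus
$$h(x)=E_\gamma\big[\max_jx_j\cdot v_j-x_{J_\gamma}\cdot v_{J_\gamma}\big].$$
The scores $x_l\cdot v_l$ and $x_l\cdot a_l+\gamma_l/\beta$ differ by at most $D=O(\omega)(|x|+|\gamma|)$. So the bracket lies in $[0,2D]$. It vanishes unless the two largest of the $x_l\cdot v_l$ are within $2D$ of each other, an event of probability $o(1)$. The first two claims follow, the second by Jensen's and Hölder's inequalities.

Now put $F(a,b)=E\max_j(x_j\cdot a_j+b_j)$. Given $z$, the $N$ scores are independent Gaussians with means $b_j+\mathbf 1\{z=j\}\mu_j\cdot a_j$ and standard deviations $|a_j|$. Differentiating their densities shows that $F$ is smooth where $1/2\le|a_j|\le2$ for all $j$, with derivatives up to order three of size $O(1+|b|)$. Also $\nabla_{a_j}F$ is the expectation of $x_j$ times the indicator that $j$ attains the maximum. Hence
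$$Eh=E_\gamma\big[F(v,0)-\nabla F(a,\gamma/\beta)\cdot(v,0)\big].$$
The function $F$ is positively homogeneous of degree one. By Euler's identity, the bracket is therefore the remainder of the first-order Taylor expansion of $F$ about $(a,\gamma/\beta)$. It equals
$$\tfrac12W^T\nabla^2F(\theta,0)W+o(\omega^2)(1+|\gamma|)^4,\qquad W=(v-a,-\gamma/\beta).$$
Averaging over $\gamma$ removes all mixed terms that involve $\gamma$.

It remains to identify the Hessian. We have $\partial_{b_j}^2F(\theta,0)=E[n_j\mathbf 1\{J=j\}]=\kappa_j$. If $y_j\perp\theta_j$ for all $j$, then
$$F(\theta+ty,0)=E\max_j\Big(\mathbf 1\{z=j\}|\mu_j|+\sqrt{1+t^2|y_j|^2}\;n_j\Big)=F_*+\frac{t^2}2\sum_j\kappa_j|y_j|^2+o(t^2).$$
The components of $v_j-a_j$ along $\theta_j$ contribute $o(\omega^2)$. ∎

**Lemma 2.3.** For $\theta\in\Theta$ let $\ell_j(\beta)=E[Y_jc_j(x,\beta\theta)]$, which does not depend on $\theta$. If $j$ is present and $l$ is absent, then $\inf_{\beta\ge0}(\ell_j(\beta)-\ell_l(\beta))>0$.

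**Proof.** The functions extend continuously to $\beta=\infty$, with $I_j$ in place of $c_j$. So it suffices to prove positivity at each $\beta\in[0,\infty]$.

The event $z\ne j$ contributes zero by symmetry. Given $z=j$, the law of $Y$ has density proportional to $e^{|\mu_j|Y_j}$ with respect to the standard Gaussian law, whose expectation we denote by $E_0$. Put
$$U=Y_j+Y_l,\qquad V=Y_j-Y_l,\qquad D=e^{|\mu_j|Y_j}-e^{|\mu_j|Y_l}.$$
Symmetrizing in $j$ and $l$ shows that $\ell_j-\ell_l$ is a positive multiple of
$$E_0[V(c_j+c_l)D]+E_0[U(c_j-c_l)D].$$
The first term is positive because $VD>0$ almost surely. With $V$ and the other coordinates fixed, $(c_j-c_l)D=|c_j-c_l||D|$ is nondecreasing in $U$. Since $U$ is centered and independent of those variables, the second term is nonnegative. ∎

### C. The Limiting Gaussian Field

Let $\mathbb P_Mf=M^{-1}\sum_if(x^{(i)})$ and $\mathbb G_Mf=\sqrt M(\mathbb P_Mf-Ef)$. Consider the functions $c_j(1-c_j)$, $h_{w,v}$, $\max_jx_j\cdot\theta_j$, and the coordinates of $c_jx_j$ and $I_jx_j$, for all values of the parameters. Let $\mathcal F$ consist of those real multiples of these functions that are bounded in absolute value by $1+|x|$.

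**Lemma 2.4.** The samples for different $M$ can be placed on one probability space, together with a centered Gaussian process $\mathbb G$ on $\mathcal F$ with covariance $\operatorname{Cov}(f,f')$, so that the following holds almost surely. The process $\mathbb G$ is bounded and uniformly $L^2$-continuous, and $\sup_{\mathcal F}|\mathbb G_Mf-\mathbb Gf|\to0$. In particular $\sup_{\mathcal F}|\mathbb G_Mf|=O(1)$, and for all sequences $f_M,f'_M$ in $\mathcal F$,
$$\|f_M-f'_M\|_2\to0\quad\Longrightarrow\quad\mathbb G_Mf_M-\mathbb Gf'_M\to0.\tag{1}$$

**Proof.** The subgraphs of $\mathcal F$ form a definable family in the real exponential field. That structure is o-minimal [16], and definable families in o-minimal structures have finite VC dimension [17, Ch. 5]. A suitably measurable VC-subgraph class with a square-integrable envelope is Donsker [18, Thms. 2.5.2 and 2.6.7]. Measurability holds here because the functions are jointly Borel in $x$ and a parameter that ranges over a Borel set. Thus $\mathbb G_M$ converges weakly, in the supremum norm, to a bounded and uniformly continuous $\mathbb G$. The almost sure representation theorem [18, Sec. 1.10] gives the coupling. ∎

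The coupling does not change the law of the sample for any single $M$.

**Definition 2.3.** For $\theta\in\Theta$ put
$$Z(\theta)=\mathbb G\big[\max_jx_j\cdot\theta_j\big],\qquad G_j(\theta)=\mathbb G[I_j(x,\theta)x_j].$$
For absent $j$ let $\zeta_j=\mathbb G[x_j]$, which is a standard Gaussian vector. Let $\theta^0\in\Theta$ be the point with $\theta^0_j=\zeta_j/|\zeta_j|$ for absent $j$.

**Lemma 2.5.** Almost surely each $G_j$ is continuous and $Z$ is $C^1$ on $\Theta$. Its gradient has components $\nabla_jZ=\Pi_jG_j$ for absent $j$, and zero for present $j$. If $k\ge1$, then
$$Q:=\frac{|\nabla Z(\theta^0)|^2}{2\kappa}\quad\text{has the law of}\quad\frac{\rho(1-\rho)}{2\kappa}\,\chi^2_k .\tag{2}$$

**Proof.** The functions that define $Z$ and $G_j$ are $L^2$-continuous in $\theta$, so $Z$ and $G_j$ are continuous.

Along a fixed geodesic arc $\theta(t)$, Fubini's theorem shows that for almost every $x$ ties occur only on a null set of times. The increment of $\max_jx_j\cdot\theta_j$ is then $\int\sum_jI_jx_j\cdot\dot\theta_j\,dt$. Applying $\mathbb G_M$ and passing to the limit, the increment of $Z$ is $\int\sum_jG_j\cdot\dot\theta_j\,dt$. This holds almost surely for a countable dense family of arcs, and so for all arcs by continuity. This proves the claim about the gradient.

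For absent $j$ put
$$\tilde G_j(\theta)=\Pi_j(G_j(\theta)-\rho\zeta_j),$$
the Gaussian variable associated with $(I_j-\rho)\Pi_jx_j$. For fixed $\theta$, the vectors $\Pi_lx_l$ with $l$ absent are standard Gaussian in $\theta_l^\perp$, independent of each other and of $Y$. The factor $I_j-\rho$ is a centered function of $Y$ with variance $\rho(1-\rho)$. It follows that $\tilde G_j(\theta)$ is uncorrelated with every $\zeta_l$, and that $\tilde G(\theta)$ has covariance $\rho(1-\rho)$ times the identity on the tangent space. So the whole field $\tilde G$ is independent of $\theta^0$. At $\theta^0$ we have $\Pi_j\zeta_j=0$, and hence $\nabla Z(\theta^0)=\tilde G(\theta^0)$. ∎

## III. The Convergence Time of the Dynamic Routing Algorithm

### A. The Dynamic Routing Algorithm

The algorithm of [1] starts from $b_{ij}(0)=0$ and computes, for $r=0,1,2,\dots$,
$$c_{ij}(r)=\frac{e^{b_{ij}(r)}}{\sum_le^{b_{il}(r)}},\qquad s_j(r)=\sum_ic_{ij}(r)\hat u_{j|i},$$
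$$v_j(r)=\frac{|s_j(r)|\,s_j(r)}{1+|s_j(r)|^2},\qquad b_{ij}(r+1)=b_{ij}(r)+\hat u_{j|i}\cdot v_j(r).$$
The objective function of [4], defined on row-stochastic matrices $C$, is
$$\Psi(C)=-\sum_j\psi\Big(\Big|\sum_ic_{ij}\hat u_{j|i}\Big|\Big),\qquad\psi(t)=t-\arctan t .$$
It is concave, and the logit matrix satisfies $B(r+1)=B(r)-\nabla\Psi(C(r))$. Since the softmax is a monotone map, this gives the descent property of [4, Thm. 3.1]:
$$\Psi(C(r+1))-\Psi(C(r))\le-\langle B(r+1)-B(r),\,C(r+1)-C(r)\rangle\le0.\tag{3}$$

**Definition 3.1.** The *stationarity gap* is the Frank–Wolfe gap of $\Psi$, measured in units of the vote scale:
$$\Gamma(r)=\frac1\sigma\max_{C'}\langle\nabla\Psi(C(r)),\,C(r)-C'\rangle,$$
where $C'$ ranges over row-stochastic matrices. The *stationarity time* and the *settling time* are
$$T_\varepsilon=\inf\{r:\Gamma(r)\le\varepsilon\},\qquad R_\delta=\inf\{r:|v(r')-v(r'')|\le\delta\text{ for all }r',r''\ge r\}.$$

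The gap vanishes exactly at the KKT points of the constrained problem in [4].

### B. The Algorithm in Averaged Form

Put
$$w(r)=\sigma\sum_{t<r}v(t),\qquad\beta=\sigma r,\qquad a(r)=\frac1r\sum_{t<r}v(t)\quad(r\ge1).$$
Then $w=\beta a$, $|a_j|\le1$, $c_{ij}(r)=c_j(x^{(i)},w(r))$, and
$$(r+1)a(r+1)=ra(r)+v(r),\qquad\Gamma(r)=M\,\mathbb P_Mh_{w(r),v(r)}.\tag{4}$$
By Lemma 2.1, $s_j=\sigma MS_j$, where
$$S_j=\mathbb P_M[c_jx_j]=p_j\mu_j+q_jw_j+M^{-1/2}g_j,\qquad g_j=\mathbb G_M[c_jx_j].\tag{5}$$
The output $v_j$ has the direction of $S_j$, and $0\le 1-|v_j|\le|s_j|^{-2}$.

From now on we work in the coupling of Lemma 2.4. We fix an outcome for which the almost sure conclusions of Lemmas 2.4 and 2.5 hold and every $\zeta_j$ is nonzero. The analysis is then deterministic. The symbols $O$, $o$ and $\gtrsim$ refer to $M\to\infty$. They may depend on the outcome, but they are **uniform in $r$** over the stated range. In particular $g_j=O(1)$.

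Define
$$m=\sigma\sqrt M,\qquad r_*=\max(1,m^{-3}),\qquad r_1=\lceil M^{1/3}/\sigma\rceil .$$
The assumption $\alpha<3/4$ enters through
$$(\sigma M)^{-2}=o(M^{-1/2}),\qquad\text{equivalently}\qquad\sigma m^{-3}\to0.\tag{6}$$
If $\alpha=0$, let $r_0=1$. If $\alpha>0$, let $r_0$ be any integer sequence with $r_0/r_*\to\infty$ and $\sigma r_0\to0$; such sequences exist by (6). Since $mr_*\ge1$ and $m^2r_*\ge1$, and $m\to\infty$ when $\alpha=0$, in both cases
$$mr_0\to\infty,\qquad m^2r_0\to\infty,\qquad\sigma r_0=O(1).\tag{7}$$

### C. The Motion of the Capsules

**Lemma 3.1.** If $j$ is present, then for all $r\ge0$ we have $|S_j|\gtrsim1$,
$$v_j(r)=e_j+O(M^{-1/2}),\qquad v_j(r)\cdot e_j=1-o(M^{-1/2}).$$
The last two estimates also hold for $a_j(r)$, $r\ge1$.

**Proof.** Consider the convex cone
$$K=\{y:|y-(y\cdot e_j)e_j|\le LM^{-1/2}\,y\cdot e_j\}.$$
It contains $w_j(0)=0$. If $w_j(r)\in K$, then $p_j$ is bounded below by Lemma 2.1(2). For a large constant $L$ and all large $M$, the vector $p_j\mu_j+M^{-1/2}g_j$ then lies in $K$ and has $e_j$-component $\gtrsim1$. By (5), $S_j\in K$ and $|S_j|\gtrsim1$. So $v_j(r)$ and $w_j(r+1)$ lie in $K$, which closes the induction.

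Finally, $1-|v_j|=o(M^{-1/2})$ by (6), and $a_j$ is an average of the $v_j$. ∎

**Lemma 3.2.** Let $j$ be absent. For $r<r_0$, the vector $S_j(r)$ makes an angle $o(1)$ with $\theta_j^0$, and $|v_j(r)|\gtrsim\min(1,m^2)$. Moreover $a_j(r_0)\to\theta^0_j$.

**Proof.** If $\alpha=0$, then $s_j(0)=m(\zeta_j/N+o(1))$ with $m\to\infty$, and the claims follow.

Let $\alpha>0$. For $r\le r_0$ we have $w(r)=o(1)$. Hence $q_j\gtrsim1$, and $g_j=\zeta_j/N+o(1)$ by (1). All these vectors $g_j$ lie in one convex cone with axis $\theta^0_j$ and opening $o(1)$. By (5) and induction, so do $w_j$, $S_j$ and $v_j$.

Put $y_r=m+\sigma M\,w_j(r)\cdot\theta^0_j$. Then $|s_j(r)|\gtrsim y_r\ge m$, and
$$y_{r+1}-y_r=m^2\,v_j(r)\cdot\theta_j^0\gtrsim m^2\min(1,y_r^2).$$
If $m<1$, passing from a level $y\in[m,1]$ to $2y$ takes $O(1/(m^2y))$ steps. Summing over dyadic levels, $y_r\ge1$ after $O(r_*)$ steps. The same conclusion is immediate if $m\ge1$.

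Therefore $y_r\gtrsim m^2r\ge r/r_*\to\infty$ for $\sqrt{r_*r_0}\le r<r_0$. On this range $v_j(r)=\theta^0_j+o(1)$, and the range contains all but $o(r_0)$ of the first $r_0$ iterations. ∎

For $r\ge r_0$ let $\theta(r)\in\Theta$ have components $\theta_j(r)=a_j(r)/|a_j(r)|$ for absent $j$. The next proof shows that this is well defined. By Lemma 3.2, $\theta(r_0)\to\theta^0$. The projections $\Pi_j$ are now taken at $\theta(r)$.

**Lemma 3.3.** For all $r\ge r_0$ and all $j$,
$$|v_j-\theta_j|+|a_j-\theta_j|=o(r_0/r)+O(M^{-1/2}),\tag{8}$$
$$|1-v_j\cdot\theta_j|+|1-a_j\cdot\theta_j|=o(r_0/r+M^{-1/2}).\tag{9}$$
For absent $j$,
$$\theta_j(r+1)-\theta_j(r)=\frac{\Pi_jv_j+o(|\Pi_jv_j|)}{r+1}.\tag{10}$$
Consequently, for all $r'\ge r\ge r_0$,
$$|\theta(r')-\theta(r)|\le o(1)+O\big(M^{-1/2}\log(r'/r)\big).\tag{11}$$

**Proof.** Present capsules are covered by Lemma 3.1. Let $j$ be absent, and consider the iterations from $r_0$ on during which $|a_j|\ge1/2$.

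Lemma 2.1(3) gives $q_j|w_j|\gtrsim\min(1,\sigma r)$. The ratio of $M^{-1/2}|g_j|$ to $q_j|w_j|$ is thus
$$O\big(1/(mr)+M^{-1/2}\big)=o(r_0/r)+O(M^{-1/2}).$$
By (5) the angle between $v_j$ and $\theta_j$ obeys the same bound, and $|s_j|\gtrsim\min(\sigma M,m^2r)$. By (6) and (7), both $1-|v_j|$ and $1-v_j\cdot\theta_j$ are $o(r_0^2/r^2+M^{-1/2})$.

Taking the component of (4) along $\theta_j$ gives
$$(r+1)(1-|a_j(r+1)|)\le r(1-|a_j(r)|)+(1-v_j\cdot\theta_j).$$
Summing from $r_0$ and using Lemma 3.2, we get $1-|a_j(r)|=o(r_0/r+M^{-1/2})$. So for large $M$ the condition $|a_j|\ge1/2$ never fails, and (8) and (9) hold for all $r\ge r_0$.

By (4), $\theta_j(r+1)$ is the normalization of $\theta_j+\Pi_jv_j/(r|a_j|+v_j\cdot\theta_j)$. This gives (10). Summing (10) and using (8) gives (11). ∎

**Lemma 3.4.** For all $r\ge r_1$,
$$\sqrt M\,\Pi_j(v_j-a_j)=\begin{cases}\kappa^{-1}\nabla_jZ(\theta(r))+o(1),&j\text{ absent},\\ o(1),&j\text{ present}.\end{cases}$$

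**Proof.** On the larger range $r\ge r_1/\log M$ we have $\beta\to\infty$ and $|a-\theta|\to0$. Lemma 2.1(4), (1) and (5) give
$$g_j=G_j(\theta(r))+o(1),\qquad S_j=(\kappa_j+\nu_j)\theta_j+o(1).\tag{12}$$
For absent $j$ we have $\Pi_ja_j=0$ and $\sqrt M\,\Pi_jS_j=\Pi_jg_j$. This proves the first case.

For present $j$ put $y(r)=\sqrt M\,\Pi_ja_j(r)$, which is $O(1)$ by Lemma 3.1. Now $\sqrt M\,\Pi_jS_j=\beta q_jy+\Pi_jg_j$. With $\lambda=\nu_j/(\kappa_j+\nu_j)\in(0,1)$ and $y_*(\theta)=\Pi_jG_j(\theta)/\nu_j$, we obtain
$$\sqrt M\,\Pi_j(v_j-a_j)=-\lambda\big(y(r)-y_*(\theta(r))\big)+o(1).\tag{13}$$
Fix $r\ge r_1$ and write $y_*=y_*(\theta(r))$. For $r/\log M\le t\le r$, (11) gives $\theta(t)=\theta(r)+o(1)$. So by (4) and (13),
$$y(t+1)-y_*=\Big(1-\frac\lambda{t+1}\Big)(y(t)-y_*)+\frac{o(1)}{t+1}.$$
Iterating over this window gives $|y(r)-y_*|=O((\log M)^{-\lambda})+o(1)$. Now (13) proves the second case. ∎

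**Lemma 3.5.** We have $\min_{r<r_1}\Gamma(r)\to\infty$. For all $r\ge r_1$,
$$\Gamma(r)=\frac{|\nabla Z(\theta(r))|^2}{2\kappa}+(1+o(1))\frac{\pi^2\bar\kappa M}{12\sigma^2r^2}+o(1),\tag{14}$$
where the first term is omitted if $k=0$.

**Proof.** It suffices to check the claims along arbitrary sequences $r=r(M)$. Passing to subsequences, we may assume that $\beta$ tends to infinity or stays bounded.

Suppose that $\beta\to\infty$, and put $\omega=1/\beta+M^{-1/2}$. By (7), (8) and (9), Lemma 2.2 applies to $h=h_{w(r),v(r)}$. A fixed positive multiple of $h/\omega$ belongs to $\mathcal F$ and tends to zero in $L^2$. So $\mathbb G_Mh=o(\omega)$ by (1), and
$$\mathbb P_Mh=Eh+o(\omega M^{-1/2})=Eh+o(\omega^2).\tag{15}$$
Since $M\omega^2\le2M/\beta^2+2$, we get
$$\Gamma(r)=\frac M2\sum_j\kappa_j|\Pi_j(v_j-a_j)|^2+(1+o(1))\frac{\pi^2\bar\kappa M}{12\beta^2}+o(1).$$
For $r<r_1$ this tends to infinity. For $r\ge r_1$, Lemma 3.4 turns it into (14).

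Suppose that $\beta$ is bounded, so that $w$ is bounded. The function $Eh_{w,v}$ is continuous, and it is positive when $|v|=1$. Also $h_{w,v}$ is positively homogeneous in $v$. By compactness and Lemma 2.4, $\mathbb P_Mh_{w,v}\gtrsim|v|$. Lemmas 3.1–3.3 give $|v(r)|\gtrsim\min(1,m^2)$. Hence $\Gamma(r)\gtrsim\min(M,\sigma^2M^2)\to\infty$. ∎

**Lemma 3.6.** For all $r\ge r_1$,
$$\Psi(C(r))=\frac{N\pi}2-\sigma MF_*-\sigma\sqrt M\,\big(Z(\theta(r))+o(1)\big).\tag{16}$$
Hence $Z(\theta(r'))\ge Z(\theta(r))-o(1)$ uniformly in $r'\ge r\ge r_1$.

**Proof.** Here $\omega=1/\beta+M^{-1/2}$ satisfies $\omega^2=o(M^{-1/2})$. By (8), $|S_j|=S_j\cdot\theta_j+O(\omega^2)$. Also
$$\sum_jS_j\cdot\theta_j=\mathbb P_M\max_jx_j\cdot\theta_j-\mathbb P_Mh_{w,\theta}.$$
The first term is $F_*+M^{-1/2}(Z(\theta)+o(1))$. The second is $O(\omega^2)$, by Lemma 2.2 with $v=\theta$ and the argument for (15).

Finally, $\psi(t)=t-\pi/2+O(1/t)$ and $|s_j|\gtrsim\sigma M$, while $1/(\sigma M)=o(\sigma\sqrt M)$ by (6). This proves (16). The last claim follows from (3). ∎

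### D. The Convergence Time

We first describe what a short run shows.

**Theorem 3.1.** Let $r=r(M)$ be a deterministic sequence. All limits below are in probability.

1. With probability tending to one, every present capsule is longer than every absent capsule at every iteration. For present $j$, $\sup_{t\ge0}|v_j(t)-e_j|\to0$.
2. The links polarize, in the sense that $M^{-1}\sum_{i,j}c_{ij}(r)(1-c_{ij}(r))\to0$, if and only if $\sigma r\to\infty$.
3. For absent $j$, $|v_j(r)|\to1$ whenever $r/r_*\to\infty$. If $\alpha>1/2$, then $v_j(0)\to0$.

**Proof.** 1) We claim that $|S_j(t)|=\ell_j(\sigma t)+o(1)$ uniformly in $t$. If $\sigma t\to\infty$, this follows from (5), (8) and Lemma 2.1(4). If $\sigma t$ is bounded, then $w(t)=\sigma t\,\theta+o(1)$ for some $\theta\in\Theta$. Indeed, this follows from (8) when $t\ge r_0$, and both sides are $o(1)$ when $t<r_0$. The claim then follows from (5) by continuity, since $E[c_j(x,\beta\theta)x_j]=\ell_j(\beta)\theta_j$ with $\ell_j\ge0$.

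Now apply Lemma 2.3, noting that $|v_j|$ is strictly increasing in $|S_j|$. The second assertion is Lemma 3.1.

2) The sum equals $\sum_jq_j+o(1)$. If $\sigma r\to\infty$, then $q_j\le1/|w_j|\le2/(\sigma r)$. Along a subsequence on which $\sigma r$ is bounded, $q_j\gtrsim1$.

3) Choose $r_0\le r$ and use (8). For the last claim, $s_j(0)=O(m)$. ∎

Thus routing keeps the present capsules on top and polarizes the links. It also erases the difference in length between present and absent capsules. The next theorem describes what happens afterwards.

**Theorem 3.2.** Let $k\ge1$. In the coupling of Lemma 2.4, the following holds almost surely. Every sequence $M\to\infty$ has a subsequence along which $t\mapsto v(\lceil e^{t\sqrt M}\rceil)$ converges, uniformly on compact subsets of $(0,\infty)$, to a solution in $\Theta$ of
$$\dot\vartheta=\kappa^{-1}\nabla Z(\vartheta),\qquad\vartheta(0)=\theta^0.\tag{17}$$
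The points $\theta(\lceil e^{t\sqrt M}\rceil)$ have the same limit.

**Proof.** Put $t_r=M^{-1/2}\log(r/r_1)$. By (10) and Lemma 3.4, uniformly in $r\ge r_1$,
$$\theta(r+1)-\theta(r)=(t_{r+1}-t_r)\big(\kappa^{-1}\nabla Z(\theta(r))+o(1)\big).\tag{18}$$
Since $\log r_1=O(\log M)$, (11) gives $\theta(r_1)\to\theta^0$. The piecewise linear interpolations of the points $(t_r,\theta(r))$ are uniformly Lipschitz, so they have locally uniformly convergent subsequences. By (18) and the continuity of $\nabla Z$, each limit solves (17). Finally, $t_r=M^{-1/2}\log r+o(1)$ and $v(r)=\theta(r)+o(1)$. ∎

We can now prove the main result.

**Theorem 3.3.** Fix $\varepsilon>0$ and $\eta>0$.

1. If every capsule is present, then
$$\frac{\sigma\,T_\varepsilon}{\sqrt M}\longrightarrow\pi\sqrt{\frac{\bar\kappa}{12\,\varepsilon}}\qquad\text{in probability.}$$
2. If some capsule is absent, there is $L<\infty$ such that for all large $M$,
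$$\Pr\Big(e^{\sqrt M/L}\le T_\varepsilon\le e^{L\sqrt M}\Big)\ \ge\ \Pr(Q>\varepsilon)-\eta .$$
Here $Q$ has the law (2), so $\Pr(Q>\varepsilon)=1-O(\varepsilon^{k/2})$ as $\varepsilon\to0$.
3. If some capsule is absent, there is $\delta>0$ such that for all large $M$ the following holds with probability at least $1-\eta$. For all $r\le e^{\delta\sqrt M}$ and all $r'\ge e^{\sqrt M}$,
$$|v(r)-v(r')|\ge\delta,\qquad\|C(r)-C(r')\|_F^2\ge\delta M .$$
In particular $R_{\delta/2}>e^{\delta\sqrt M}$, and the same two bounds separate $v(r)$ and $C(r)$ from every limit point of the iteration.

**Proof.** 1) This is immediate from Lemma 3.5 with $k=0$.

2) Fix an outcome with $Q>\varepsilon$. On a neighborhood of $\theta^0$ we have $|\nabla Z|^2/(2\kappa)>(Q+\varepsilon)/2$. By (11), there is $t_0>0$ such that, for large $M$, $\theta(r)$ stays in this neighborhood for $r_1\le r\le e^{t_0\sqrt M}$. By Lemma 3.5, $\Gamma(r)>\varepsilon$ for all $r\le e^{t_0\sqrt M}$.

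For the upper bound, suppose that $T_\varepsilon>e^{t\sqrt M}$ along a subsequence. Theorem 3.2 and (14) give a solution of (17) with $|\nabla Z(\vartheta)|^2\ge2\kappa\varepsilon$ on $(0,t)$. Along it,
$$\frac{d}{ds}Z(\vartheta(s))=\frac{|\nabla Z(\vartheta(s))|^2}{\kappa}\ge2\varepsilon .$$
So $2\varepsilon t\le\max Z-\min Z$. We have shown that, almost surely on $\{Q>\varepsilon\}$,
$$0<\liminf_{M\to\infty}\frac{\log T_\varepsilon}{\sqrt M}\le\limsup_{M\to\infty}\frac{\log T_\varepsilon}{\sqrt M}\le\frac{\max Z-\min Z}{2\varepsilon}<\infty .$$
Fatou's lemma gives the claim for large $L$.

3) By (2), $\nabla Z(\theta^0)\ne0$ almost surely. Every solution of (17) therefore has $Z(\vartheta(1))>Z(\theta^0)$. Theorem 3.2 and Lemma 3.6 give
$$\liminf_{M\to\infty}\ \inf_{r'\ge e^{\sqrt M}}Z(\theta(r'))>Z(\theta^0).$$
By continuity of $Z$, there is $\varphi\in(0,1/3)$ with the following property. For large $M$ and each such $r'$, some absent $j$ has an angle of at least $3\varphi$ between $\theta_j(r')$ and $\theta_j^0$.

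On the other hand, Lemma 3.2, (8) and (11) give $t_0>0$ such that $S_j(r)$ and $v_j(r)$ make an angle of at most $\varphi$ with $\theta^0_j$, for all absent $j$ and all $r\le e^{t_0\sqrt M}$. By (8) and (12), $v_j(r')=\theta_j(r')+o(1)$ and $S_j(r')=\kappa\theta_j(r')+o(1)$. So for the capsule $j$ chosen above,
$$|v_j(r)-v_j(r')|\ge\sin\varphi,\qquad|S_j(r)-S_j(r')|\ge\kappa\sin\varphi .$$
The Cauchy–Schwarz inequality gives
$$|S_j(r)-S_j(r')|^2\le M^{-1}\|C(r)-C(r')\|_F^2\cdot\mathbb P_M|x|^2,$$
and $\mathbb P_M|x|^2\to E|x|^2$ in probability. The constants $\varphi$ and $t_0$ are almost surely positive, so Fatou's lemma gives the claim for a small deterministic $\delta$. ∎

The probability in part 2 cannot be improved. On $\{Q<\varepsilon\}$, (11) and (14) give $T_\varepsilon=O(\sqrt M/\sigma)$. Part 3 shows that even then the iteration has not settled.

When $k=1$ we can determine the settling time exactly. Identify the circle $\Theta$ with an angle $\phi$, and regard $Z$ as a periodic function on $\mathbb R$. Let $\phi_0$ be the angle of $\theta^0$. Let $\phi_*$ be the first zero of $Z'$ met from $\phi_0$ in the direction in which $Z$ increases.

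**Theorem 3.4.** Let $d=2$, and let exactly one capsule be absent. For $0<\delta<2$, let $A_\delta$ be the set of $\phi$ between $\phi_0$ and $\phi_*$ with $|\phi-\phi_*|>2\arcsin(\delta/2)$. Then
$$\frac{\log(1+R_\delta)}{\sqrt M}\longrightarrow\kappa\int_{A_\delta}\frac{d\phi}{|Z'(\phi)|}\qquad\text{in distribution.}$$
The limit is almost surely finite, and the probability that it is positive tends to one as $\delta\to0$.

**Proof.** We prove almost sure convergence in the coupling. Assume that $Z'(\phi_0)>0$; the other case is symmetric.

Ylvisaker's theorem [19] states that a continuous Gaussian process on a compact interval, with positive variance at each point, almost surely has no local extremum at a prescribed level. It applies to $Z'$, whose variance is $\rho$. So $\phi_*$ is not a local minimum of $Z'$. Since $Z'>0$ on $[\phi_0,\phi_*)$, there are points $\phi_+>\phi_*$, arbitrarily close to $\phi_*$, with $Z'(\phi_+)<0$.

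Let $\phi(r)$ be the angle of $\theta(r)$, lifted to $\mathbb R$ so that $\phi(r_1)\to\phi_0$. By (18), for all $r\ge r_1$,
$$\phi(r+1)-\phi(r)=(t_{r+1}-t_r)\big(\kappa^{-1}Z'(\phi(r))+o(1)\big),$$
and these steps are uniformly $o(1)$. Fix such a point $\phi_+$ and any $\phi_-\in(\phi_0,\phi_*)$. For large $M$ the steps are positive on a neighborhood of $[\phi_0,\phi_-]$ and negative on a neighborhood of $\phi_+$. Since $t_r\to\infty$ as $r\to\infty$, the angle increases past $\phi_-$ and then stays in $[\phi_-,\phi_+]$ forever.

Let $r(\phi)$ be the first iteration after $r_1$ at which the angle exceeds a fixed $\phi\in(\phi_0,\phi_*)$. Summing the displayed relation as a Riemann sum gives
$$\frac{\log r(\phi)}{\sqrt M}\to\kappa\int_{\phi_0}^{\phi}\frac{du}{Z'(u)}.$$
We may take $\phi_\pm$ arbitrarily close to $\phi_*$, and $v=\theta+o(1)$. So the diameter of $\{v(r):r\ge r(\phi)\}$ tends to the diameter of the arc $[\phi,\phi_*]$. That diameter is less than $\delta$ if $\phi_*-\phi<2\arcsin(\delta/2)$, and greater than $\delta$ if the reverse strict inequality holds. Thus, for large $M$, $R_\delta\le r(\phi)$ in the first case and $R_\delta>r(\phi)$ in the second. Continuity of the integral in $\phi$ gives the limit.

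The last assertions hold because $Z'$ is bounded away from zero on $A_\delta$, and $\phi_*\ne\phi_0$ almost surely. ∎

## IV. Examples

### A. Pure Noise

Suppose that the votes are $W_{ij}u_i$, where the matrices $W_{ij}$ have independent centered Gaussian entries of equal variance and the inputs $u_i$ have equal length. This is a randomly initialized capsule layer, and it follows our model with every capsule absent. Here $\rho=1/N$, $\kappa=N^{-1}E\max_jn_j$ and $k=N(d-1)$.

For $N=2$ this gives $Q\sim\frac{\sqrt\pi}4\chi^2_{2d-2}$. For the sizes $N=10$ and $d=16$ used in [1], $Q$ is distributed approximately as $0.29\,\chi^2_{150}$, with mean about $44$.

By (11) and (14), the gap falls to the level $Q$ on the time scale $\sqrt M/\sigma$ and stays there as long as $\log r=o(\sqrt M)$. By (16), the objective is by then within a relative error $O(M^{-1/2})$ of its final value. For large $M$, a plot of $\Psi$ therefore looks converged long before the outputs have settled.

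### B. Routing without Memory

The slowness does not come from the optimization problem. Consider the Frank–Wolfe variant that sends each input entirely to a capsule maximizing $\hat u_{j|i}\cdot v_j(r)$. By concavity, each step decreases $\Psi$ by at least $\sigma\Gamma(r)$. Since
$$-\sigma\sum_i|x^{(i)}|\le\Psi\le0,$$
this variant reaches $\Gamma\le\varepsilon$ within $\sum_i|x^{(i)}|/\varepsilon$ iterations, which is $O(M/\varepsilon)$ with probability tending to one. On the same votes and the same objective, accumulating the logits raises the iteration count to $\exp(\Theta(\sqrt M))$.

## V. Conclusion

We have determined the order of the time that dynamic routing needs to reach approximate stationarity on Gaussian votes. It is of order $\sqrt M/\sigma$ when all objects are present, and $\exp(\Theta(\sqrt M))$ when one is absent, outside the exceptional event of Theorem 3.3. Polarization and the flattening of the objective occur in polynomial time, so neither is evidence of convergence. Since pure noise is a Gaussian perturbation of the zero instance, routing has no polynomial smoothed bound of the kind known for $k$-means.

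The results are asymptotic in $M$, with $N$ and $d$ fixed, and they use the isotropy of the noise. At moderate $M$ a capsule can still be driven to zero, as in the experiments of [4]. For the settling time $R_\delta$ we proved the lower bound for every $k\ge1$, but the matching upper bound only for $k=1$. For $k\ge2$, that upper bound and the uniqueness of solutions of (17) remain open.
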